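\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Deterministic Truthful Emergency Demand Response with Two Offers per Tenant Is NP-Hard below Ratio 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In emergency demand response, the operator of a colocation data center buys energy reductions from its tenants and covers any shortage from backup storage. When each tenant makes one offer, the social cost admits a deterministic truthful FPTAS. The case of multi-minded tenants was left open. In this paper, we show that a second offer already rules out every such approximation scheme, unless $\mathrm{P}=\mathrm{NP}$. Let each tenant have at most two alternative offers, with private sizes and private rational costs. If $\mathrm{P}\ne\mathrm{NP}$, no deterministic truthful polynomial-time mechanism has ratio $2-\epsilon$ for any constant $\epsilon>0$, although the optimization problem has an FPTAS. Nothing is assumed about the form of the mechanism. Next, we prove that the bound rises to $2^{\mathrm{poly}(n)}$, for $n$ tenants, if the mechanism is non-bossy, or if offers are indivisible and the total reduction is capped at $1+\delta$ times the target for a fixed $0<\delta<1$. Finally, we give a deterministic truthful polynomial-time $O(n)$-approximation for any public bound on the number of offers, with neither restriction.
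\end{abstract}

\begin{IEEEkeywords}
Emergency Demand Response; Multi-Minded Tenants; Knapsack Problem; Mechanism Design; Hardness of Approximation
\end{IEEEkeywords}

\section{Introduction}

A power grid in an emergency asks its large consumers to shed load. In a colocation data center the servers belong to the tenants, so the operator has to buy the reduction from them. It can also use backup energy storage (BES) at a fixed unit price. The mechanism design problem of this emergency demand response, called MEDR, asks for a truthful reverse auction with low social cost. Zhang et al.~\cite{zhang} gave a randomized $2$-approximation. Chen et al.~\cite{chen} gave a deterministic truthful FPTAS, building on Briest, Krysta and V\"ocking~\cite{bkv}.

However, these mechanisms take only one offer from each tenant. A tenant usually has several ways to respond. It may slow its servers down for a small reduction, or switch them off for a large one. Chen et al.\ left such multi-minded tenants as an open problem. There are reasons to expect a positive answer. The optimization problem still has an FPTAS. Moreover, when identical units are \emph{sold} to multi-minded bidders, Dobzinski and Nisan~\cite{dn} have a deterministic truthful PTAS. Their technique, optimizing over a fixed range of outcomes, is known to fail for covering problems~\cite{dr,ms}, but that leaves all other truthful mechanisms available.

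In this work, we answer the question negatively. Assume $\mathrm{P}\ne\mathrm{NP}$, and consider deterministic truthful polynomial-time mechanisms for $n$ tenants, each having at most two offers with private sizes and rational costs.
\begin{itemize}
\item No such mechanism has ratio $2-\epsilon$ (Theorem~\ref{th:two}). In particular, there is no deterministic truthful PTAS.
\item No such mechanism has ratio $2^{\mathrm{poly}(n)}$ if it is non-bossy. The same holds if offers are indivisible and at most $1+\delta$ times the target may be bought, for a fixed $0<\delta<1$ (Theorem~\ref{th:exp}).
\end{itemize}
Without the restrictions of the second item, ratio $O(n)$ is attainable (Theorem~\ref{th:upper}). We do not determine the best ratio between $2$ and $O(n)$. To our knowledge, earlier lower bounds for explicitly listed offers on identical units restrict the form of the mechanism.

Our main technique is to examine the prices offered to one extra tenant. They must approximate the cost of a knapsack formed by the small offers of the other tenants. Each of those tenants also holds a large offer, at a cost scale of its own. By changing only its own bid, which leaves its prices unchanged, the extra tenant can compete directly against any one large offer. A mechanism with ratio below $2$ cannot accept both sides of such a competition. We show that this makes the prices depend on each small cost exactly as an optimal value does. The prices therefore reveal the exact optimum of a weighted knapsack.

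Section~\ref{sec:ps} defines the problem, and Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:ub} gives the FPTAS without incentives and the $O(n)$-approximate mechanism. We discuss related works in Section~\ref{sec:rw} and conclude in Section~\ref{sec:con}.

\section{Problem statement}\label{sec:ps}

An instance has $n$ tenants, a positive integer target $W$, and a rational BES price $\alpha>0$. The power usage effectiveness of~\cite{chen} only changes the unit of energy, so we set it to $1$.

An \emph{offer} $(x,c)$ proposes a reduction of positive integer size $x$ at a rational cost $c\ge0$. A \emph{$k$-minded bid} consists of at most $k$ offers with distinct sizes, whose costs are nondecreasing in size. Every bid also contains the \emph{null offer} $(0,0)$. All numbers are written in binary. As in~\cite{chen}, both sizes and costs are private.

A mechanism accepts one offer $(x_i,c_i)$, possibly null, from each tenant $i$ and makes a payment to each tenant. We say that tenant $i$ \emph{supplies} $x_i$. The social cost is
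\begin{equation}\label{eq:cost}
\sum_i c_i+\alpha\Big(W-\sum_i x_i\Big)^+ ,
\end{equation}
where $t^+=\max\{t,0\}$. Let $\OPT$ be its minimum. A mechanism has \emph{ratio} $\rho$ if its social cost is always at most $\rho\cdot\OPT$.

In the \emph{$\delta$-capped} problem, the mechanism and the optimum must both satisfy
\begin{equation}\label{eq:cap}
\sum_i x_i\le(1+\delta)W .
\end{equation}
This models a grid that tolerates only a limited excess reduction. There is no cap unless we say so.

\begin{defi}[Truthfulness]\label{def:truth}
The utility of a tenant is its payment minus its true cost for the size it supplies. This cost is infinite if the size is not in its true bid. A deterministic mechanism is truthful if, whatever the others bid, each tenant maximizes its utility by submitting its true bid.
\end{defi}

Under \emph{free disposal}, a tenant can also supply any size at the cost of its smallest true offer of at least that size. This allows more deviations, so our lower bounds apply under free disposal too. The mechanism of Section~\ref{sec:ub} is truthful under both conventions.

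\begin{defi}[Non-bossiness~\cite{ss}]
A mechanism is non-bossy if a tenant that changes its bid without changing the size it supplies cannot change the size supplied by any other tenant.
\end{defi}

We use truthfulness only through the standard taxation principle.

\begin{lemma}\label{lem:tax}
Fix a truthful mechanism, a tenant, and the other bids. There are \emph{prices} $\pi(x)\in\mathbb{R}\cup\{-\infty\}$ such that, for every bid of the tenant, its accepted offer maximizes $\pi(x)-c$ among its offers $(x,c)$. The price $\pi(x)$ is finite if some bid makes the tenant supply $x$. In particular, $\pi(0)$ is finite.
\end{lemma}
\begin{IEEEproof}
Two bids that lead to the same size $x$ receive the same payment, since otherwise one would imitate the other. Let $\pi(x)$ be this payment, or $-\infty$ if no bid leads to $x$. A tenant with a true offer $(x,c)$ and finite $\pi(x)$ can secure utility $\pi(x)-c$, which gives the maximality. The empty bid leads to size $0$.
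\end{IEEEproof}

\section{Lower Bounds for Truthful Mechanisms}\label{sec:lb}

In this section, $\M$ is a deterministic truthful mechanism for $2$-minded tenants with rational ratio $\rho\ge1$. We treat three cases together:
\begin{itemize}
\item[(A)] $\rho<2$;
\item[(B)] $\M$ is non-bossy;
\item[(C)] the problem is $\delta$-capped, for a fixed rational $0<\delta<1$.
\end{itemize}
The running time of $\M$ plays no role until Section~\ref{sec:red}. Every cost that we put in a bid is rational.

\subsection{Hard Instance Model}

Let $s_1,\dots,s_m$ be positive integers with even sum $2\sigma$, each at most $\sigma$. There are $n=m+1$ tenants, numbered $0,\dots,m$. Fix an integer $K\ge10m\rho^2$, and in case (A) also require $K\ge10/(2-\rho)$. Put
\[
T_j=K^{3j},\qquad \alpha=K^{3m+3}.
\]
In cases (A) and (B), put
\[
H_j=2^{j+1}\sigma,\qquad W=F=2^{m+2}\sigma .
\]
In case (C), put
\begin{gather*}
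W=\Big\lceil\frac{12m\sigma}{\delta(1-\delta)}\Big\rceil,\qquad F=\lfloor(1+\delta)W\rfloor,\\
H_j=W-3\sigma(m+1-j).
\end{gather*}
In case (C) the total size may not exceed $F$, and we have
\begin{equation}\label{eq:C}
W+2\sigma\le F<2(W-3m\sigma).
\end{equation}
In all cases let $b_j=W-H_j$. Then $0<b_j<W-\sigma$ and $2\sigma<H_j<F$.

For a vector $a\in(0,1]^m$, the \emph{standard bid} of tenant $j\ge1$ is
\[
\{(s_j,a_j),\ (H_j,T_j)\}.
\]
We call these its \emph{small} and \emph{large} offers. Let $\pi^a$ be the prices of tenant $0$ when all the others submit standard bids. For integers $1\le R\le\sigma$, define
\begin{align*}
V_R(a)&=\pi^a(W)-\pi^a(W-R),\\
C_R(a)&=\min\Big\{\sum_{j\in X}a_j:\ \sum_{j\in X}s_j\ge R\Big\}.
\end{align*}
Thus $V_R$ is what tenant $0$ is paid for the last $R$ units, and $C_R$ is the cost of buying them through small offers.

\begin{lemma}\label{lem:approx}
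The value $V_R(a)$ is finite and
\[
C_R(a)/\rho\le V_R(a)\le\rho\,C_R(a).
\]
If tenant $0$ bids $\{(W-R,0),(W,t)\}$, it supplies $W$ when $t<V_R(a)$ and $W-R$ when $t>V_R(a)$.
\end{lemma}
\begin{IEEEproof}
For this bid, $\OPT\le\min\{t,C_R(a)\}\le m$; in case (C) the cap is respected by (\ref{eq:C}). Since $\rho m<T_1$, the mechanism uses neither a large offer nor BES. So tenant $0$ supplies $W$, at social cost at least $t$, or $W-R$, at social cost at least $C_R(a)$. The first must happen when $t<C_R(a)/\rho$, and the second when $t>\rho C_R(a)$. Now apply Lemma~\ref{lem:tax}.
\end{IEEEproof}

Our goal is to turn this approximation into an equality, up to fixed weights on the tenants.

\subsection{Two-Tenant Model}\label{sec:two}

Throughout this subsection, fix $j\ge1$ and the standard bids of all tenants other than $0$ and $j$. Write $s,H,T,b$ for $s_j,H_j,T_j,b_j$. A \emph{probe} $z=(x,u,d)$ is the bid
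\[
\{(b,u),\ (x,u+d)\}
\]
of tenant $0$, where
\[
W-\sigma\le x\le W,\quad 1\le u<2K,\quad T/K\le d<KT.
\]
Note that $d\ge K^2$ and $u+m\le3K$. An \emph{outcome} is the pair of sizes supplied by tenants $0$ and $j$.

\subsubsection{Tests}
We let tenant $j$ answer a probe with three kinds of bids. In each, exactly one of two competing offers is accepted.

\begin{lemma}\label{lem:tests}
Let tenant $0$ bid the probe $(x,u,d)$. Let $y\in\{0,s\}$ and $c\ge0$. Let $0\le e\le\min\{1,c\}$, with $e=0$ if $y=0$.
\begin{itemize}
\item[(I)] If $j$ bids $\{(H,0),(F,c)\}$, the outcome is $(b,H)$ or $(0,F)$.
\item[(II)] If $j$ bids $\{(y,e),(H,c)\}$, then either the outcome is $(b,H)$, or tenant $0$ supplies $x$ and $j$ does not supply $H$.
\item[(III)] If $j$ bids $\{(y,0),(F,c)\}$, then $j$ supplies $F$ if and only if tenant $0$ does not supply $x$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The small offers of the tenants other than $j$ have total size between $\sigma$ and $2\sigma$. Together with $x$ they meet the target, within the cap in case (C). Hence
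\begin{equation}\label{eq:opt}
\OPT\le u+d+m\le2d .
\end{equation}
As $2\rho d<K^3T$, the mechanism uses neither BES nor the large offer of a tenant $l>j$. We obtain two facts.
\begin{itemize}
\item[(P1)] If $j$ supplies less than $H$, tenant $0$ supplies $x$.
\item[(P2)] If $j$ supplies at most $H$, tenant $0$ supplies $b$ or $x$.
\end{itemize}
In cases (A) and (B) they follow from $2\sigma+\sum_{l<j}H_l<H$ and $2\sigma+\sum_{l\le m}H_l<W$. In case (C), by (\ref{eq:C}), at most one tenant $l\ge1$ supplies $H_l$. The facts then follow from $H_l+2\sigma<H$ for $l<j$, and from $H_m+2\sigma<W$.

In each test, call the offer of $j$ written with cost $c$ its \emph{top} offer. The outcome $(b,H)$ in (II), or $(0,F)$ in (I) and (III), shows that $\OPT\le u+c$. We claim that $x$ and the top offer are never both accepted. Suppose they are, and let $D\ge u+d+c$ be the social cost.

In case (A), adding our two bounds on $\OPT$ gives
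\[
2\,\OPT\le D+u+m\le\rho\,\OPT+3K.
\]
So $d\le D\le2\,\OPT\le6K/(2-\rho)<K^2$, a contradiction.

In case (B), lower $c$ to $e$ in test (II), and to $0$ in the other tests. The top offer stays accepted by Lemma~\ref{lem:tax}, so $x$ stays accepted by non-bossiness. Now $\OPT\le3K$, while the social cost is at least $K^2>3\rho K$, a contradiction.

In case (C), we have $x+H\ge2(W-3m\sigma)>F$, which violates the cap. This proves the claim.

Statements (II) and (III) follow from the claim, (P1) and (P2). In test (I) we have $\OPT\le\min\{u,c\}$. Since $d>\rho u$, tenant $0$ does not supply $x$. By (P1) and (P2), the outcome is $(b,H)$, $(0,F)$ or $(b,F)$. The last one is impossible. In case (A) it costs at least $u+c>\rho\min\{u,c\}$. In case (B) it would persist when $c$ is lowered to $0$, where $\OPT=0<u$. In case (C) it violates the cap.
\end{IEEEproof}

\subsubsection{Thresholds}
Let $\pi_z$ be the prices of tenant $j$ when tenant $0$ bids $z$. Test (I) has outcome $(0,F)$ for $c<u/\rho$ and outcome $(b,H)$ for $c>\rho u$. So $\pi_z(F)$ and $\pi_z(H)$ are finite. Define
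\begin{align*}
f(z)&=\pi_z(F)-\pi_z(H),\\
g_y(z)&=\pi_z(H)-\max\{\pi_z(0),\pi_z(y)\},\\
h_y(z)&=f(z)+g_y(z).
\end{align*}
These are the thresholds of test (I), test (II) with $e=0$, and test (III), respectively. The top offer is accepted if $c$ is below the threshold and rejected if $c$ is above it.

In test (II) with $e=0$, the ratio forces acceptance of the top offer when $\rho(u+c)<d$. By (\ref{eq:opt}), it forces rejection when $c>2\rho d$. Therefore
\begin{equation}\label{eq:bounds}
\frac u\rho\le f(z)\le\rho u,\qquad 0<\frac d\rho-u\le g_y(z)\le2\rho d .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $z=(x,u,d)$, $z'=(x',u',d')$ and $z''=(x'',u'',d'')$ be probes.
\begin{itemize}
\item[(a)] If $u<u'$, then $f(z)\le f(z')$.
\item[(b)] If $x=x'$ and $d<d'$, then $g_y(z)\le g_y(z')$.
\item[(c)] If $x=x'=x''$, $u+d<u'+d'$ and $d<d''$, then $h_y(z)\le\max\{h_y(z'),h_y(z'')\}$.
\end{itemize}
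\end{lemma}
\begin{IEEEproof}
Suppose one of the inequalities fails. Choose a rational $c$ strictly between its two sides; it is positive by (\ref{eq:bounds}). Let $j$ submit the corresponding test bid, and let $\pi$ be the resulting prices of tenant $0$. The top offer is accepted against $z$ and rejected against the other probes in the inequality. We apply Lemmas~\ref{lem:tax} and~\ref{lem:tests}.

(a) Tenant $0$ supplies $0$ under $z$ and $b$ under $z'$. Thus $u\ge\pi(b)-\pi(0)\ge u'$, a contradiction.

(b) It supplies $b$ under $z$ and $x$ under $z'$. Thus $d\ge\pi(x)-\pi(b)\ge d'$, a contradiction.

(c) It supplies $x$ under $z'$ and $z''$. Thus $\pi(x)-u'-d'\ge\pi(0)$ and $\pi(x)-d''\ge\pi(b)$. Under $z$, the offer $x$ is then strictly better than the other two, so it is accepted. This contradicts Lemma~\ref{lem:tests}(III).
\end{IEEEproof}

\subsubsection{Linearity}
The next step derives an additive functional equation, in the manner of two-player characterizations of truthfulness~\cite{lmn,ds,ckv}. One-sided limits let us avoid any continuity assumption.

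\begin{lemma}\label{lem:linear}
There are real numbers $\lambda$ and $\kappa_{x,y}$, with $\lambda$ independent of $x$ and $y$, such that every probe with $d>T/K$ satisfies
\[
g_y(x,u,d)=\lambda d+\kappa_{x,y}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $x$ and $y$. For rational $u$ and $d$ in the ranges allowed for probes, let
\begin{align*}
\varphi(u)&=\inf\{f(x',u',d'):u'>u\},\\
\psi(d)&=\inf\{g_y(x,u',d'):d'>d\},
\end{align*}
where the infima range over probes. The function $\varphi$ does not depend on $x$ or $y$. By Lemma~\ref{lem:mono}(a),(b), the values of $f$ and $g_y$ at $(x,u+\eta,d+\eta)$ tend to $\varphi(u)$ and $\psi(d)$ as the rational $\eta$ decreases to $0$.

Take $u,u'\in[K,2K)$ and $d,d'$ with $u+d=u'+d'$. Apply Lemma~\ref{lem:mono}(c) to
\begin{gather*}
z=(x,u+\eta,d+\eta),\qquad z'=(x,u'+2\eta,d'+2\eta),\\
z''=(x,1+2\eta,d+2\eta),
\end{gather*}
and let $\eta$ decrease to $0$. We get
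\[
\varphi(u)+\psi(d)\le\max\{\varphi(u')+\psi(d'),\ \varphi(1)+\psi(d)\}.
\]
By (\ref{eq:bounds}), $\varphi(1)\le\rho<K/\rho\le\varphi(u)$. So the second term of the maximum is smaller than the left side, and $\varphi(u)+\psi(d)\le\varphi(u')+\psi(d')$. By symmetry, equality holds. In particular,
\begin{equation}\label{eq:cauchy}
\psi(d+t)-\psi(d)=\varphi(K+t)-\varphi(K)
\end{equation}
for every rational $t\in[0,1]$ with $d$ and $d+t$ in range.

Put $\lambda=\varphi(K+1)-\varphi(K)$, and let $q$ be a positive integer. By (\ref{eq:cauchy}), all increments of $\psi$ over length $1/q$ are equal, and $q$ consecutive ones add up to $\lambda$. Hence $\psi(d)=\lambda d+\kappa_{x,y}$ for all rational $d$ in range, with a constant $\kappa_{x,y}$.

Finally, the definition of $\psi$ and Lemma~\ref{lem:mono}(b) give $\psi(d')\le g_y(x,u,d)\le\psi(d)$ whenever $d'<d$. Let $d'$ increase to $d$.
\end{IEEEproof}

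We now return tenant $j$ to its standard bid and read off the prices of tenant $0$.

\begin{lemma}\label{lem:coordinate}
There are numbers $w\in[1/\rho,\rho]$, $v_R$ and $t_R\ge0$, independent of $a_j$, such that
\begin{equation}\label{eq:coordinate}
V_R(a)=v_R+w\min\{a_j,t_R\}
\end{equation}
for all $a_j\in(0,1]$ and $1\le R\le\sigma$. Moreover, $v_1=0$ and $t_1>0$.
\end{lemma}
\begin{IEEEproof}
Since $g_s\le g_0$, the number $\tau_x=\kappa_{x,0}-\kappa_{x,s}$ is nonnegative. The standard bid of $j$ is a bid of test (II). Against a probe $z$ with $d>T/K$, the threshold for the cost of its large offer is
\begin{align*}
&\pi_z(H)-\max\{\pi_z(0),\pi_z(s)-a_j\}\\
&\qquad=\min\{g_0(z),\,g_s(z)+a_j\}\\
&\qquad=\lambda d+\kappa_{x,s}+\min\{a_j,\tau_x\}.
\end{align*}
By (\ref{eq:bounds}) and $K\ge10\rho$, this is less than $T$ at $d=2T/K$ and greater than $T$ at $d=KT/2$. So $\lambda>0$, and the threshold equals $T$ at a point $d=\theta$ between these two values.

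By Lemma~\ref{lem:tests}(II), tenant $0$ supplies $x$ when $T/K<d<\theta$, and supplies $b$ when $\theta<d<KT$. Lemma~\ref{lem:tax} gives
\[
\pi^a(x)-\pi^a(b)=\theta=\frac{T-\kappa_{x,s}-\min\{a_j,\tau_x\}}{\lambda}.
\]
Subtract this identity for $x=W-R$ from the one for $x=W$. With $w=1/\lambda$ and $t_R=\tau_{W-R}$, we obtain
\[
V_R(a)=v_R+w\big(\min\{a_j,t_R\}-\min\{a_j,\tau_W\}\big),
\]
where $v_R$ is independent of $a_j$.

Now take $R=1$, for which $C_1(a)=\min_l a_l$. By Lemma~\ref{lem:approx}, $a_j/\rho\le V_1(a)\le\rho a_j$ for all small $a_j$. Letting $a_j$ tend to $0$ gives $v_1=0$. If $\tau_W>0$ or $t_1=0$, the formula would give $V_1(a)\le0$ for small $a_j$. Hence $\tau_W=0$ and $t_1>0$. Then $V_1(a)=wa_j$ for small $a_j$, so $w\in[1/\rho,\rho]$.
\end{IEEEproof}

\subsection{Exact Prices}

Different tenants $j$ were tested with different probes. The functions $V_R$ do not depend on the bid of tenant $0$, so Lemma~\ref{lem:coordinate} holds for the same functions in every coordinate. This determines them.

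\begin{theorem}\label{th:exact}
Let $\M$ be a deterministic truthful mechanism for $2$-minded tenants with ratio $\rho$, in case (A), (B) or (C). For the instances above there are weights $w_1,\dots,w_m\in[1/\rho,\rho]$ such that
\begin{equation}\label{eq:exact}
V_R(a)=\min\Big\{\sum_{j\in X}w_ja_j:\ \sum_{j\in X}s_j\ge R\Big\}
\end{equation}
for all $1\le R\le\sigma$ and all positive rational $a$ with $\sum_j a_j<1/\rho^2$.
\end{theorem}
\begin{IEEEproof}
Let $w_j$ be the slope in Lemma~\ref{lem:coordinate} for coordinate $j$. It is the limit of $V_1(a)/a_j$ as $a_j$ tends to $0$. We first show that it does not depend on any other coordinate $l$.

Take two values $p,p'\in(0,1]$ of $a_l$, and let $a_j<\min\{p,p'\}/\rho^2$. Lemma~\ref{lem:coordinate} for coordinate $l$ gives $V_1(a)=w'\min\{a_l,t'\}$, where $w'\ge1/\rho$ and $t'$ are independent of $a_l$. For both values of $a_l$, Lemma~\ref{lem:approx} gives $V_1(a)\le\rho a_j<w'a_l$. So $V_1(a)=w't'$ for both values, and the limit $w_j$ is the same. Hence each $w_j$ is a constant.

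Now fix $R$ and $a$, and let $0<\eta<\min_j a_j$. Suppose $X$ covers $R$, that is, $\sum_{j\in X}s_j\ge R$. Lower the coordinates in $X$ to $\eta$, one at a time. By (\ref{eq:coordinate}), step $j$ decreases $V_R$ by at most $w_ja_j$. By Lemma~\ref{lem:approx}, the final value is at most $\rho m\eta$. Letting $\eta$ tend to $0$ proves ``$\le$'' in (\ref{eq:exact}).

For the converse, start again from $a$ and process $j=1,\dots,m$. At step $j$, let $t_R$ be the breakpoint in (\ref{eq:coordinate}) for the current values of the other coordinates.
\begin{itemize}
\item If $a_j\le t_R$, put $j$ into a set $X$ and lower $a_j$ to $\eta$. Then $V_R$ decreases by exactly $w_j(a_j-\eta)$.
\item If $a_j>t_R$, raise $a_j$ to $1$. Then $V_R$ does not change.
\end{itemize}
The final vector $a'$ satisfies
\[
0\le V_R(a')=V_R(a)-\sum_{j\in X}w_j(a_j-\eta).
\]
By Lemma~\ref{lem:approx},
\[
C_R(a')\le\rho V_R(a')\le\rho V_R(a)\le\rho^2\sum_j a_j<1 .
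\]
All coordinates of $a'$ outside $X$ equal $1$, so $X$ covers $R$. Thus $V_R(a)$ is at least the right side of (\ref{eq:exact}) minus $\rho m\eta$. Let $\eta$ tend to $0$.
\end{IEEEproof}

\subsection{Reduction}\label{sec:red}

The NP-complete problem \textsc{Partition}~\cite{karp} asks whether some subset of given positive integers $s_1,\dots,s_m$ has half of their total. The answer is no if the total is odd or one number exceeds half of it. We may therefore assume that the numbers are as in our construction. Algorithm~\ref{alg:red} measures the weights of $\M$ and then cancels them.

\begin{algorithm}[t]
\caption{Deciding \textsc{Partition} with $\M$}\label{alg:red}
\KwIn{$s_1,\dots,s_m\le\sigma$ with sum $2\sigma$.}
Build the instance with the least valid $K$, and let $\mu=1/(K^2\sigma)$\;
\For{$j\gets1$ \KwTo $m$}{
Set $a_j=\mu$ and $a_l=K\mu$ for $l\ne j$\;
Find a rational $\tilde w_j$ within $1/(16\rho\sigma)$ of $V_1(a)/\mu$\;
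}
Set $a_j=\mu s_j/\tilde w_j$ for all $j$\;
Find a rational $\tilde v$ within $1/8$ of $V_\sigma(a)/\mu$\;
\KwOut{Yes if and only if $\tilde v<\sigma+1/2$.}
\end{algorithm}

\begin{lemma}\label{lem:red}
In cases (A), (B) and (C), Algorithm~\ref{alg:red} decides \textsc{Partition}. It uses only the allocation rule of $\M$. Its time outside these calls, the number of calls, and their lengths are polynomial in the input length, $\log K$, and the length of $\rho$.
\end{lemma}
\begin{IEEEproof}
In the loop, $\sum_l a_l\le m/K<1/\rho^2$ and $Kw_l>\rho\ge w_j$. Theorem~\ref{th:exact} gives $V_1(a)=\mu w_j$. Hence $\tilde w_j\ge1/(2\rho)$ and $|w_j/\tilde w_j-1|\le1/(8\sigma)$.

For the last vector, $\sum_j a_j\le4\rho/K^2<1/\rho^2$, and every set $X$ satisfies
\[
\Big|\frac1\mu\sum_{j\in X}w_ja_j-\sum_{j\in X}s_j\Big|\le\frac14 .
\]
By Theorem~\ref{th:exact}, $\tilde v$ is within $3/8$ of the least subset sum that is at least $\sigma$. That sum is $\sigma$ on a yes-instance and at least $\sigma+1$ otherwise.

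By Lemma~\ref{lem:approx}, each estimate can be found by bisection on $t\in[0,\rho m]$, running $\M$ with the bid $\{(W-R,0),(W,t)\}$ for tenant $0$. All numbers involved have polynomial length.
\end{IEEEproof}

\begin{theorem}\label{th:two}
Unless $\mathrm{P}=\mathrm{NP}$, MEDR with $2$-minded tenants, private sizes and private rational costs has no deterministic truthful mechanism with a polynomial-time allocation rule and ratio $2-\epsilon$. This holds for every constant $\epsilon>0$, and also for $\epsilon=2^{-n}$.
\end{theorem}
\begin{IEEEproof}
We may take $\epsilon$ rational and at most $1$. Apply Lemma~\ref{lem:red} in case (A), where $\log K=O(\log(m/\epsilon))$.
\end{IEEEproof}

\begin{theorem}\label{th:exp}
Let $p$ be any polynomial. Unless $\mathrm{P}=\mathrm{NP}$, for the tenants of Theorem~\ref{th:two} there is no deterministic truthful mechanism with a polynomial-time allocation rule and ratio $2^{p(n)}$ in either of the following situations:
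\begin{itemize}
\item the mechanism is non-bossy;
\item the problem is $\delta$-capped, for a fixed rational $0<\delta<1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
We may assume that $p$ has positive integer coefficients. Apply Lemma~\ref{lem:red} in case (B) or (C), where $\log K=O(p(n)+\log m)$.
\end{IEEEproof}

The proofs need neither individual rationality nor computable payments. They also apply when $\alpha$ is a fixed constant, since we may multiply all costs in the construction by $\alpha/K^{3m+3}$. They do use costs that differ by exponential factors, and so they say nothing about tenants whose costs are known to lie in a narrow range.

\section{Approximated Truthful Mechanism}\label{sec:ub}

If running time is ignored, the VCG mechanism is optimal and truthful in the sense of Definition~\ref{def:truth}, with or without the cap. In this section we first check that both problems have an FPTAS if incentives are ignored. We then show that a finite ratio is attainable outside the two situations of Theorem~\ref{th:exp}. Tenants are $k$-minded, and $k$ is public.

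\subsection{Dynamic Programming Model}

Number the offers of each tenant $0,1,2,\dots$ by increasing size, starting with the null offer, and call this number the \emph{rank}. A \emph{selection} $Y$ consists of one offer from each tenant in a given set. Let $s(Y)$ be its total size and $r(Y)$ its total rank. The following is the usual trimming argument for knapsack problems (see~\cite{lawler}).

\begin{lemma}\label{lem:list}
For $0<\mu\le1$, one can compute a list of selections, in time polynomial in the input length and $1/\mu$, with the following property. For every selection $Y$, the list has a selection with the same total rank, at least the same size, and at most $1+\mu$ times the total offer cost.
\end{lemma}
\begin{IEEEproof}
Add the tenants one at a time, extending each stored selection by each offer. Group the results by total rank and by the interval between consecutive powers of $1+\mu/(2n)$ that contains their cost. Cost zero forms an interval of its own. Keep one selection of largest size from each group. There are polynomially many groups, and the loss in cost is at most $(1+\mu/(2n))^n\le1+\mu$.
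\end{IEEEproof}

Minimizing (\ref{eq:cost}) over the list gives an FPTAS. For the $\delta$-capped problem with fixed $\delta$, an optimum has at most $1+1/\delta$ offers of size above $\delta W$. Enumerate these. Then run the FPTAS for the remaining target on the other tenants' offers of size at most $\delta W$. While the cap is exceeded, drop one of the latter offers; the total stays above $W$. This is an FPTAS for the capped problem.

\subsection{Allocation and Payment}

The idea is to let each tenant choose from approximate VCG prices that lean slightly toward larger offers. The tenants may then disagree about the best allocation, but none supplies less than its share in one common near-optimal allocation.

For $0<\epsilon\le1$, put
\[
\mu=\frac{\epsilon}{2(nk(k+1)+1)},\qquad\beta=(1+\mu)^{nk}.
\]
The \emph{weighted cost} of an offer of rank $r$ and cost $c$ is $\beta^rc$. Let $\hat c(Y)$ be the total weighted cost of $Y$, and define
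\[
\Phi(x,Y)=(1+\mu)^{r(Y)}\big(\hat c(Y)+\alpha(W-x-s(Y))^+\big).
\]
The mechanism is given in Algorithm~\ref{alg:mech}.

\begin{algorithm}[t]
\caption{Truthful mechanism for $k$-minded tenants}\label{alg:mech}
\KwIn{The bids, $W$, $\alpha$, $k$ and $\epsilon$.}
\For{each tenant $i$}{
Compute the list $L_i$ of Lemma~\ref{lem:list} for the other tenants, using weighted costs\;
Let $Q_i(x)=\min_{Y\in L_i}\Phi(x,Y)$\;
Accept the offer $(x_i,c_i)$ of $i$ that minimizes $c_i+Q_i(x_i)$, with ties going to the larger size\;
Pay $Q_i(0)-Q_i(x_i)$ to tenant $i$\;
}
\KwOut{The accepted offers, the payments, and $(W-\sum_i x_i)^+$ units of BES.}
\end{algorithm}

\begin{theorem}\label{th:upper}
For the uncapped problem with $k$-minded tenants and public $k$, Algorithm~\ref{alg:mech} is deterministic and truthful, even under free disposal. Truthful tenants have nonnegative utility. Its ratio is at most $(1+\epsilon)(n+1)$, and its time is polynomial in the input length, $k$ and $1/\epsilon$.
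\end{theorem}
\begin{IEEEproof}
The price $Q_i(0)-Q_i(x)$ is independent of the bid of $i$, nondecreasing in $x$, and zero at $x=0$. Tenant $i$ receives its best offer at these prices. This gives truthfulness and nonnegative utility. The time bound follows from Lemma~\ref{lem:list}.

Let $X^*$ minimize $\Phi(0,X)$ over selections $X$ for all tenants, and let $\Phi^*$ be the minimum. Suppose $X$ consists of an offer $(x,c)$ of rank $r$ from tenant $i$ and a selection $Y$ for the others. Then
\begin{equation}\label{eq:split}
\Phi(0,X)=(1+\mu)^r\big(\beta^r(1+\mu)^{r(Y)}c+\Phi(x,Y)\big).
\end{equation}
Write $x^*,c^*,r^*,Y^*$ for these parts of $X^*$. By Lemma~\ref{lem:list}, $Q_i(x^*)\le(1+\mu)\Phi(x^*,Y^*)$.

We claim that $x_i\ge x^*$. Otherwise the accepted offer has rank $r<r^*$ and cost $c_i\le c^*$. By the tie-breaking rule,
\[
c_i+Q_i(x_i)<c^*+(1+\mu)\Phi(x^*,Y^*).
\]
Let $Y$ attain $Q_i(x_i)$, and let $X$ consist of $Y$ and the accepted offer. Put $A=\beta^{r^*}(1+\mu)^{r(Y^*)}$. Then $A\ge\beta^{r+1}\ge\beta^r(1+\mu)^{r(Y)}\ge1$. Using (\ref{eq:split}) and $(A-1)c_i\le(A-1)c^*$, we get
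\begin{align*}
\Phi(0,X)&\le(1+\mu)^r\big(Ac_i+Q_i(x_i)\big)\\
&<(1+\mu)^r\big(Ac^*+(1+\mu)\Phi(x^*,Y^*)\big)\le\Phi^*,
\end{align*}
a contradiction.

By the claim, the mechanism uses no more BES than $X^*$, at a cost of at most $\Phi^*$. Each accepted offer costs at most $c^*+Q_i(x^*)\le(1+\mu)\Phi^*$. Finally, $\Phi^*\le(1+\mu)^{nk}\beta^k\,\OPT$. The social cost is therefore at most
\[
(n+1)(1+\mu)^{nk(k+1)+1}\OPT\le(1+\epsilon)(n+1)\OPT .
\]
\end{IEEEproof}

\section{Related works}\label{sec:rw}

Besides~\cite{zhang,chen}, Zhou et al.~\cite{zhou} designed a randomized auction for demand response in smart grids. Deterministic mechanisms for single-minded agents rest on the monotone constructions of Mu'alem and Nisan~\cite{mn} and Briest et al.~\cite{bkv}. Babaioff, Dobzinski and Ron~\cite{bdr} gave an approximation scheme for single-crossing bidders.

Dughmi and Roughgarden~\cite{dr} converted an FPTAS for a packing problem into one that is truthful in expectation. For covering problems they obtained an additive guarantee, and showed that optimizing over a restricted range cannot give a multiplicative one. Minooei and Swamy~\cite{ms} designed mechanisms for multidimensional facility location and vertex cover. Algorithm~\ref{alg:mech} shares with their threshold mechanisms the idea of obtaining feasibility from prices that may buy too much.

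A closely related problem is the multi-unit auction. Dobzinski and Nisan~\cite{dn} gave a truthful PTAS for $k$-minded buyers and ruled out a VCG-based FPTAS unless $\mathrm{P}=\mathrm{NP}$. Randomized schemes are due to Dobzinski and Dughmi~\cite{dd} and V\"ocking~\cite{voe}. For general valuations, factor-$2$ barriers were proved for two-bidder mechanisms that allocate all units~\cite{lmn} and for scalable mechanisms~\cite{dn2}. Those arguments need exact optimization for two bidders to be hard, which is false for explicitly listed offers.

Dobzinski~\cite{dob} exhibited an extension of multi-unit auctions that has an FPTAS but no bounded truthful approximation with polynomial communication. Other separations of algorithms from mechanisms concern public projects~\cite{pss} and combinatorial auctions~\cite{dv}. The latter work also derives hardness from the prices offered to one bidder. The principle that truthfulness forces linear boundaries goes back to Roberts~\cite{rob}, and Lemma~\ref{lem:linear} follows its two-player versions~\cite{lmn,ds,ckv}. Our proof imposes many such two-player conditions on a single price function and recovers the knapsack optimum from them.

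\section{Conclusions}\label{sec:con}

In this paper, we have shown that, unless $\mathrm{P}=\mathrm{NP}$, the deterministic truthful FPTAS for MEDR does not extend to multi-minded tenants. With two offers of private size and cost, every ratio $2-\epsilon$ is already out of reach in polynomial time. Under non-bossiness, or a cap of $(1+\delta)W$ with fixed $0<\delta<1$, so is every ratio $2^{\mathrm{poly}(n)}$. The main remaining question is whether some constant ratio is attainable without these restrictions. Our proof also lets tenants misreport sizes, and it does not settle the case of two offers whose sizes are public.

\end{document}
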